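# Online Learning with a Fixed Lipschitz Constant: Entropy, Memory and the Euclidean Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Lipschitz regularized networks in sequential prediction let the Lipschitz constant grow to infinity. We ask what can be learned from a stationary and ergodic process when the constant $L$ stays fixed and only the context window grows.

Suppose the constant is measured in the $\ell_p$ norm, with $1\le p\le2$ and $L\le1$. We prove that the worst forecasting error over processes of entropy at most $h$ has order exactly $\min\{1,h/L^p\}$. In particular, every zero-entropy process is predicted optimally by networks with an arbitrarily small product of spectral norms. For every $p>2$ this fails at every finite $L$. For symbolic and smooth systems, we show that what remains learnable as $L\to0$ is precisely the Pinsker factor.

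## 1 Introduction

When observations come from a stationary and ergodic process, no online strategy has long-run loss below a value $\mathcal V^*$ identified by Algoet [1]. Many strategies attain this value; see [12, 15] and the references there. Uziel [25] proposed to approach it by fitting a Lipschitz regularized network to windows of $d$ past observations. In that work $d$ is fixed, and the Lipschitz constant must grow in order to approximate the best Borel predictor.

A growing constant gives up the stability that regularization provides. A longer window might serve instead, since a predictor that can read the same information in many places needs to be only weakly sensitive to each of them. This paper determines how far memory can replace a large Lipschitz constant.

Let $\mathcal V_p(L)$ be the limiting loss with constant $L$ in the $\ell_p$ norm and arbitrarily long windows. For the absolute loss on $[0,1]$ we prove

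$$
\sup_{\text{entropy}\,\le\, h}\mathcal V_p(L)\ \asymp\ \min\bigl\{1,\ h\max(1,L^{-p})\bigr\}\qquad(1\le p\le 2),
$$

with absolute constants. For $p>2$ the supremum is $1/2$, the error of a blind guess, even when $h=0$ and however large $L$ is. The Euclidean norm, which spectral normalization controls, is thus the last $\ell_p$ norm for which the trade is possible. For general convex losses, $p=2$ and $L\le1$, the sharp order of the excess loss is $\min\{1,\sqrt h/L\}$. No mixing or bounded memory is assumed.

Several lines of work are related. For finite alphabets and unconstrained predictors, entropy bounds the prediction error [10], and the remote past equals the Pinsker factor [24]. The regularity of prediction maps for a given number of delays is studied in [2]. Entropy is connected with asymptotic pairs of orbits in [3, 17, 23], and with square summable homoclinic points of algebraic actions in [16]. The closest result is Furstenberg's theorem that a zero-entropy signal can be recovered from additive i.i.d. Gaussian noise [11]. Our statement for $h=0$ and $p\le2$ can be viewed as a one-sided form of that theorem combined with randomized smoothing [6]. Smoothing is known to be limited for $p>2$ [4], whereas our obstruction applies to all predictors.

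To our knowledge, the loss at a fixed Lipschitz constant has not previously been related to entropy.

Section 2 defines the problem. Section 3 connects it to trained networks and develops two methods for constructing stable predictors. Section 4 states and proves the main results.

## 2 Online Learning with a Fixed Constant

Let $(X_t)_{t\in\mathbb Z}$ be a stationary and ergodic process in $\mathcal X=[0,1]^n$. Write $X_a^b=(X_a,\dots,X_b)$ and $X_{<0}=(X_t)_{t<0}$. At round $t$ the player chooses $y_t$ in a compact convex set $\mathcal Y\subset\mathbb R^m$ of diameter $D$, and then loses $u(y_t,X_t)$. The loss is convex in its first argument and $1$-Lipschitz in each argument for the Euclidean norm $|\cdot|$. By *forecasting* we mean the case $\mathcal X=\mathcal Y=[0,1]$, $u(y,x)=|y-x|$.

**Theorem 1 ([1]).** *Every strategy satisfies, almost surely,*
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^Tu(y_t,X_t)\ \ge\ \mathcal V^*:=\mathbb E\Bigl[\min_{y\in\mathcal Y}\mathbb E[u(y,X_0)\mid X_{<0}]\Bigr].$$

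**Definition 1.** Let $\mathcal L_p(L,d)$ be the class of maps $f:\mathcal X^d\to\mathcal Y$ with $|f(z)-f(z')|\le L\|z-z'\|_p$, where $\|\cdot\|_p$ is the usual norm on $\mathbb R^{nd}$. Put
$$R(f)=\mathbb E\,u(f(X_{-d}^{-1}),X_0),\qquad \mathcal V_p(L,d)=\min_{f\in\mathcal L_p(L,d)}R(f),\qquad \mathcal V_p(L)=\inf_d\mathcal V_p(L,d).$$
The constant $L$ is *sufficient* if $\mathcal V_p(L)=\mathcal V^*$.

We always have $\mathcal V_p(L)\ge\mathcal V^*$. The quantity $\mathcal V_p(L,d)$ is nonincreasing in $L$ and $d$, and nondecreasing in $p$.

**Definition 2.** Partition $\mathcal X$ into dyadic cubes of side $2^{-k}$, and let $Q_t$ be the center of the cube containing $X_t$. Let $H_k(d)$ be the entropy of $Q_1^d$ in bits. The (Kolmogorov–Sinai) *entropy* of the process is
$$h=\sup_k\lim_{d\to\infty}H_k(d)/d.$$

**Definition 3.** The *Pinsker $\sigma$-algebra* of an invertible measure preserving system consists of the events $E$ for which the process of shifts of $1_E$ has entropy zero. We write $\Pi$ for that of the shift acting on $X$, and set
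$$\mathcal V_\Pi=\inf\{\mathbb E\,u(\xi,X_0):\ \xi\text{ is }\mathcal Y\text{-valued and }\Pi\text{-measurable}\}.$$

All $\sigma$-algebras are taken modulo null sets.

## 3 Trading Memory for Regularity

We first explain why $\mathcal V_p(L,d)$ is the loss of a trained network. We then present the two constructions. In both, we predict from a deliberately corrupted past and use the corruption to obtain a Lipschitz bound.

### 3.1 Lipschitz constrained networks

For every $p$, scalar ReLU networks with $\ell_p$ Lipschitz constant at most $L$ are uniformly dense, on compact sets, in the $L$-Lipschitz functions [21]. For $p=2$, Goujon [14] proved that this holds for any output dimension, even among ReLU networks whose weight matrices have spectral norms with product at most $L$; see also [20]. After a final projection onto $\mathcal Y$, such networks are dense in $\mathcal L_p(L,d)$. They can therefore serve as the functions $f_T$ in the following standard lemma.

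**Lemma 1.** *Fix $p,L,d$. Let $f_T\in\mathcal L_p(L,d)$ minimize the average loss over the first $T$ rounds up to $o(1)$. Almost surely, its average training loss converges to $\mathcal V_p(L,d)$. So does the average online loss of the strategy that uses $f_{2^k}$ in rounds $2^k<t\le2^{k+1}$.*

*Proof.* The class is compact in the uniform norm. The ergodic theorem applied to finite nets gives, almost surely,
$$\Delta_T:=\sup_f\Bigl|\sum_{t=1}^T\bigl(u(f(X_{t-d}^{t-1}),X_t)-R(f)\bigr)\Bigr|=o(T).$$
Hence both $R(f_T)$ and the training loss tend to $\mathcal V_p(L,d)$. For $2^k<T\le2^{k+1}$, the loss in rounds $2^k+1,\dots,T$ differs from $(T-2^k)R(f_{2^k})$ by at most $\Delta_{2^k}+\Delta_T=o(2^k)$. Summing over the blocks finishes the proof. ∎

The next lemma reduces forecasting to a question about pairs of trajectories. Its first part is McShane's extension formula with slack.

**Lemma 2.** *Consider forecasting.*

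*(a) Let $e:[0,1]^d\times[0,1]\to[0,\infty)$ be Borel, and suppose that for all $(z,x)$ and $(z',x')$,*
$$|x-x'|\le L\|z-z'\|_p+e(z,x)+e(z',x').\tag{1}$$
*Then $\mathcal V_p(L,d)\le\mathbb E\,e(X_{-d}^{-1},X_0)$.*

*(b) If $X'$ is defined on the same probability space as $X$ and has the same law, then*
$$\mathcal V_p(L)\ge\tfrac12\,\mathbb E\bigl(|X_0-X_0'|-L\|X_{<0}-X'_{<0}\|_p\bigr)_+.$$

*Proof.* (a) The function
$$f(z)=\min\Bigl\{1,\ \inf_{z',x'}\bigl[x'+e(z',x')+L\|z-z'\|_p\bigr]\Bigr\}$$
belongs to $\mathcal L_p(L,d)$. Taking $(z',x')=(z,x)$ gives $f(z)\le x+e(z,x)$, and (1) gives $f(z)\ge x-e(z,x)$.

(b) By the triangle inequality, the errors of any $f\in\mathcal L_p(L,d)$ on $X$ and on $X'$ sum to at least the displayed positive part. Both errors have expectation $R(f)$. ∎

### 3.2 Random erasure method

We show that, outside a set whose probability is controlled by entropy, different present values have distant pasts. The proof runs the halving algorithm on a random subsample, as in label efficient prediction [5]. Random erasures were used for robustness certificates in [19].

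**Lemma 3.** *Let $n=1$, $1\le p\le2$, $\delta=2^{-k}$, $0<q\le1$ and $d\ge1$. There is a Borel set $\Gamma\subset[0,1]^d\times[0,1]$ with*
$$\mathbb P\bigl((X_{-d}^{-1},X_0)\notin\Gamma\bigr)\le\frac{4H_k(d)}{qd}$$
*such that for all $(z,x),(z',x')\in\Gamma$,*
$$|x-x'|>5\delta\quad\Longrightarrow\quad\|z-z'\|_p^p\ge\frac{\delta^p}{10q}.$$

*Proof.* Let $\psi(s)=\cos(\pi s/2)1_{|s|\le1}$, so that $\int\psi^2=1$ and $\int(\psi')^2=\pi^2/4$. Take Bernoulli$(q)$ variables $B_t$ and variables $N_t$ with density $\psi^2$, independent of one another and of $X$. Put $W_t=X_t+\delta N_t$ if $B_t=1$. Otherwise let $W_t$ be an erasure symbol.

*Step 1: predicting from $W$.* Let $\nu$ be the law of $Q_1^d$. For $0\le t\le d$, let $C_t$ be the set of quantized words $w$ of length $d$ such that $|w_s-W_s|\le3\delta/2$ at all unerased times $1\le s\le t$. These sets decrease, and all contain $Q_1^d$.

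Let $\hat x_t$ be the smallest median of $w_t$ under $\nu(\cdot\mid C_{t-1})$, or $0$ if $\nu(C_{t-1})=0$. It is a Borel function of $W_1^{t-1}$. Let $M_t$ be the event $|\hat x_t-X_t|>5\delta/2$.

If $B_t=1$, every $w\in C_t$ has $|w_t-X_t|\le5\delta/2$. If $M_t$ also occurs, all these values $w_t$ lie strictly on one side of the median, so $\nu(C_t)\le\nu(C_{t-1})/2$. Therefore
$$\sum_{t=1}^dB_t1_{M_t}\le-\log_2\nu(Q_1^d).$$
Since $B_t$ is independent of $M_t$, taking expectations gives $q\sum_t\mathbb P(M_t)\le H_k(d)$. Choose the $t$ with the smallest $\mathbb P(M_t)$. By stationarity we obtain a Borel function $\hat x$ with
$$\mathbb P\bigl(|\hat x(W_{-d}^{-1})-X_0|>5\delta/2\bigr)\le H_k(d)/(qd).$$

*Step 2: separation.* Let $P_z$ be the law of the corrupted window when the clean window is $z$, and put
$$\Gamma=\{(z,x):\ P_z(|\hat x-x|>5\delta/2)\le1/4\}.$$
Markov's inequality gives the stated probability bound.

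Let $(z,x),(z',x')\in\Gamma$ with $|x-x'|>5\delta$. The event $|\hat x-x|\le5\delta/2$ has probability at least $3/4$ under $P_z$ and at most $1/4$ under $P_{z'}$. Write $\mathsf H^2(P,P')=1-\int\sqrt{dP\,dP'}$ for the squared Hellinger distance. The inequality $\int\sqrt{dP\,dP'}\le\sqrt{1-\mathrm{TV}(P,P')^2}$ gives
$$\mathsf H^2(P_z,P_{z'})\ge1-\sqrt3/2.$$

On the other hand, $\mathsf H^2$ is subadditive over products. A coordinate in which $z$ and $z'$ differ by $a\delta$ contributes
$$\frac q2\int\bigl(\psi(s)-\psi(s-a)\bigr)^2ds\le q\min\Bigl\{1,\frac{\pi^2a^2}8\Bigr\}\le\frac{q\pi^2}8|a|^p,$$
where the last step uses $p\le2$. Hence $q\|z-z'\|_p^p/\delta^p\ge8(1-\sqrt3/2)/\pi^2>1/10$. ∎

### 3.3 Gaussian smoothing method

From now on $W_t=X_t+\sigma N_t$, where $\sigma>0$ and the $N_t$ are i.i.d. standard Gaussian vectors independent of $X$. For Borel $g:\mathbb R^{nd}\to\mathcal Y$, define the smoothed predictor, as in [6], by
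$$\bar g(z)=\mathbb E\,g(z+\sigma N_{-d}^{-1}).$$
Gaussians with covariance $\sigma^2I$ and means $z,z'$ are at total variation distance at most $\|z-z'\|_2/\sigma$. Thus
$$\bar g\in\mathcal L_2(L,d)\quad\text{whenever }\sigma\ge D/L.\tag{2}$$

We use two classical facts [13, 24]. Let $(A_t)$ be the process of shifts of a finite-valued function on an invertible system with Pinsker $\sigma$-algebra $\mathcal P$.

* **(P1)** The tail $\mathcal T(A)=\bigcap_k\sigma(A_t:t\le-k)$ is contained in $\mathcal P$.
* **(P2)** $H(A_0\mid A_{<0},\mathcal P)=H(A_0\mid A_{<0})$, and all nonzero powers of the shift have the same Pinsker $\sigma$-algebra.

The next lemma is a variant of Furstenberg's filtering theorem [11] that allows $X$ to have positive entropy.

**Lemma 4.** *For every noise level, $\Pi\subset\sigma(W_{<0})$.*

*Proof.* Let $\mathcal P$ be the Pinsker $\sigma$-algebra of the joint process $(X,N)$. For an event $E$, let $(A_t)$ be the shifts of $1_E$. By (P2) for the $k$th power of the shift,
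$$H(A_0\mid\mathcal P)\ge H(A_0\mid A_{-k},A_{-2k},\dots)\ge H(A_0\mid A_t,\ t\le-k).$$
Letting $k\to\infty$ gives $H(A_0\mid\mathcal P)\ge H(A_0\mid\mathcal T(A))$. By (P1) and strict concavity of entropy,
$$\mathbb P(E\mid\mathcal P)=\mathbb P(E\mid\mathcal T(A)).\tag{3}$$

Suppose $E$ depends on finitely many coordinates of $(X,N)$. Then
$$\mathcal T(A)\subset\bigcap_k\bigl(\sigma(X)\vee\sigma(N_t:t\le-k)\bigr)=\sigma(X),$$
by independence and Kolmogorov's zero–one law. The indicators of such events span a dense subspace of $L^2$. So (3) gives $\mathcal P\subset\sigma(X)$, and hence $\mathcal P=\Pi$.

If $E$ depends on finitely many $W_t$, then $\mathcal T(A)\subset\sigma(W_{<0})$. By (3), $\mathbb E[F\mid\Pi]$ is $\sigma(W_{<0})$-measurable for every bounded Borel function $F$ of finitely many $W_t$. For finitely supported $\theta$, independence gives
$$\mathbb E[e^{i\langle\theta,X\rangle}\mid\Pi]=e^{\sigma^2\|\theta\|_2^2/2}\,\mathbb E[e^{i\langle\theta,W\rangle}\mid\Pi].$$
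The left side is therefore $\sigma(W_{<0})$-measurable. The functions $e^{i\langle\theta,X\rangle}$ span a dense subspace of $L^2(\sigma(X))$, so their conditional expectations span a dense subspace of $L^2(\Pi)$. ∎

## 4 Sufficient Lipschitz Constants

We begin with the main estimate. Write $\Lambda=\max(1,L^{-p})$.

**Theorem 2.** *Consider forecasting, with $1\le p\le2$ and $L>0$.*

*(a) For every stationary and ergodic process, every $d\ge1$ and every integer $K\ge3$,*
$$\mathcal V_p(L,d)\le5\cdot2^{-K}+10^4\Lambda\,\frac{H_K(d)}d.$$
*Consequently $\mathcal V_p(L)\le\min\{1/2,\ 10^4\Lambda h\}$.*

*(b) For every $\eta\in(0,1]$ there is a binary stationary and ergodic process with $h\le\eta$ such that, for all these $p$ and $L$,*
$$\mathcal V_p(L)\ge\tfrac1{32}\min\{1,\Lambda\eta\}.$$

*Proof.* (a) Put $q=1/(1000\Lambda)\le L^p/1000$. Let $\Gamma_k$ be the set from Lemma 3 at scale $2^{-k}$, and define
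$$e=5\cdot2^{-K}+10\sum_{k=3}^K2^{-k}1_{\Gamma_k^c}.$$
We verify (1). It is immediate if $|x-x'|\le5\cdot2^{-K}$. Otherwise there is $k\in\{3,\dots,K\}$ with
$$5\cdot2^{-k}<|x-x'|\le10\cdot2^{-k}.$$
If either point is outside $\Gamma_k$, its value of $e$ is at least $|x-x'|$. If both are in $\Gamma_k$, then
$$L\|z-z'\|_p\ge100^{1/p}2^{-k}\ge10\cdot2^{-k}.$$
So (1) holds in all cases.

Since $H_k(d)\le H_K(d)$ for $k\le K$, Lemma 2(a) yields
$$\mathcal V_p(L,d)\le5\cdot2^{-K}+\frac{10}4\cdot\frac{4H_K(d)}{qd},$$
which is the first claim. Now let $d\to\infty$ and then $K\to\infty$. The bound $1/2$ comes from the constant predictor $1/2$.

(b) Let $b=\lceil1/\eta\rceil\le2/\eta$. Take i.i.d. fair bits $\omega_i$ and an independent $J$ uniform on $\{0,\dots,b-1\}$, and set
$$X_t=\omega_{\lfloor(t+J)/b\rfloor}.\tag{4}$$
This process is stationary and ergodic, with entropy $1/b$. Flipping $\omega_0$ preserves its law, changes $X_0$ by $1$, and moves the past by $J^{1/p}$. By Lemma 2(b),
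$$\mathcal V_p(L)\ge\frac1{2b}\sum_{j=0}^{b-1}(1-Lj^{1/p})_+.$$
Each term with $j\le(2L)^{-p}$ is at least $1/2$, and there are at least $\min(b,\Lambda/4)$ such terms. Hence $\mathcal V_p(L)\ge\min\{1/4,\Lambda\eta/32\}$. ∎

Part (a) also gives explicit window lengths. For an irrational rotation $X_t=X_0+t\alpha\bmod1$ there are at most $2^Kd$ quantized words of length $d$. Taking $K=\lceil\log_2d\rceil$ gives $\mathcal V_p(L,d)=O(\Lambda\log d/d)$.

When $h=0$, Theorem 2 shows that $\mathcal V^*=0$ and that every positive constant is sufficient. For $p>2$, there may be no sufficient constant at all.

**Theorem 3.** *Consider forecasting.*

*(a) For all $p\in(2,\infty]$, $L<\infty$ and $\varepsilon>0$, there is a stationary and ergodic process with $h=0$ and $\mathcal V_p(L)\ge1/2-\varepsilon$.*

*(b) There is a single stationary and ergodic process with $h=0$ such that $\mathcal V_p(L)>0$ for all $p>2$ and all $L<\infty$.*

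*Proof.* For $j\ge1$, let $\mu_j$ be the Riesz product $\prod_{k\ge j}(1+k^{-1/2}\cos4^k\theta)$, a symmetric probability measure on the circle. It is singular because the squares of the coefficients $k^{-1/2}$ have infinite sum [26, Ch. V, §7]. Its Fourier coefficients $r_j(t)$ satisfy $r_j(0)=1$ and, for $2<p<\infty$,
$$\sum_{t\ne0}|r_j(t)|^p=\prod_{k\ge j}\bigl(1+2(2\sqrt k)^{-p}\bigr)-1.$$
Thus $\rho_j:=\|(r_j(t))_{t<0}\|_p\to0$ for every $p\in(2,\infty]$. Also $r_j(t)\to0$ as $|t|\to\infty$, so $\mu_j$ has no atoms.

A stationary Gaussian process is ergodic if its spectral measure has no atoms [7], and has entropy zero if that measure is singular [8]. Both properties pass to functions of the process.

Let $G^j$ be independent centered Gaussian processes with covariances $r_j$. The process $(G_t^j-r_j(t)G_0^j)_t$ is independent of $G_0^j$. Hence the reflection
$$\tilde G_t^j=G_t^j-2r_j(t)G_0^j$$
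has the same law as $G^j$. Let $\phi(s)=\min\{1,\max\{0,s+1/2\}\}$.

(a) For $M>0$, take $X_t=\phi(MG_t^j)$ and $X_t'=\phi(M\tilde G_t^j)$. Then $|X_0-X_0'|=\min\{1,2M|G_0^j|\}$, and the pasts are at distance at most $2M\rho_j|G_0^j|$. Lemma 2(b) gives
$$\mathcal V_p(L)\ge\tfrac12\mathbb E\min\{1,2M|G_0^j|\}-LM\rho_j.$$
Choose $M$ large, and then $j$ large.

(b) Let $G=\sum_j2^{-j/2}G^j$ and $X_t=\phi(G_t)$. The spectral measure $\sum_j2^{-j}\mu_j$ is singular and has no atoms. Given $p$ and $L$, choose $j$ with $L\rho_j<1$. Form $G'$ and $X'$ by reflecting only the $j$th summand. Then
$$\|X_{<0}-X'_{<0}\|_p\le\rho_j|G_0-G_0'|.$$
The Gaussian pair $(G_0,G_0')$ is nondegenerate, so with positive probability it consists of two distinct points of $(-1/2,1/2)$. On that event $|X_0-X_0'|=|G_0-G_0'|$, and the integrand in Lemma 2(b) is positive. ∎

We now return to general losses, for which the rate changes. The upper bound compares information with causal estimation error, in the spirit of Duncan [9].

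**Theorem 4.** *For every loss and process as in Section 2,*
$$\mathcal V_2(L)-\mathcal V^*\le5\max\{\sqrt n,\ D/L\}\sqrt h.$$
*Conversely, let $\mathcal X=\mathcal Y=[0,1]$ and $u(y,x)=(\frac12-y)(x-\frac12)$. For every $L>0$ and integer $b\ge2$, there is a stationary and ergodic process with $h=1/b$ and*
$$\mathcal V_2(L)-\mathcal V^*\ge\tfrac1{64}\min\{1,\sqrt h/L\}.$$

*Proof.* Assume $h<\infty$, take $\sigma=\max\{\sqrt n,D/L\}$, and measure mutual information in nats. Condition on $Q_1^d$, and compare the law of $W_1^d$ given $X_1^d$ with the Gaussian of covariance $\sigma^2I$ centered at $Q_1^d$. This gives
$$I(X_1^d;W_1^d)\le H_k(d)+\frac{\mathbb E\|X_1^d-Q_1^d\|_2^2}{2\sigma^2}\le H_k(d)+d\,4^{-k}.$$
By the chain rule and stationarity, the left side equals $\sum_{r=0}^{d-1}I(X_0;W_0\mid W_{-r}^{-1})$. Hence
$$\inf_rI(X_0;W_0\mid W_{-r}^{-1})\le h.\tag{5}$$

Let $U,U'$ be i.i.d. in $\mathcal X$, and let $\gamma_x$ be the density of $x+\sigma N_0$. Relative entropy dominates the squared $L^2$ distance between square roots of densities. Also, the mean of a random element of $L^2$ minimizes its expected squared distance to a fixed element. Therefore
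$$I(U;U+\sigma N_0)\ge\tfrac12\mathbb E\|\sqrt{\gamma_U}-\sqrt{\gamma_{U'}}\|_{L^2}^2=\mathbb E\bigl[1-e^{-|U-U'|^2/(8\sigma^2)}\bigr]\ge\frac{2\,\mathbb E|U-\mathbb EU|^2}{9\sigma^2}.$$
The last step uses $1-e^{-s}\ge8s/9$ on $[0,1/8]$.

Apply this conditionally on $W_{-r}^{-1}$, and put $\hat X_r=\mathbb E[X_0\mid W_{-r}^{-1}]$. With (5) we get
$$\inf_r\mathbb E|X_0-\hat X_r|^2\le9\sigma^2h/2.$$
Let $g(W_{-r}^{-1})$ be a Borel choice of minimizer of $u(\cdot,\hat X_r)$. By (2), Jensen's inequality and the Lipschitz property of $u$,
$$\mathcal V_2(L)\le R(\bar g)\le\mathbb E\,u(g(W_{-r}^{-1}),X_0)\le\mathbb E\min_yu(y,X_0)+2\,\mathbb E|X_0-\hat X_r|.$$
The first term on the right is at most $\mathcal V^*$, and $2\sqrt{9/2}<5$. This proves the upper bound.

For the converse, use the process (4) with its two values replaced by $\frac12\pm a$, where $a=\frac18\min\{1,1/(L\sqrt b)\}$. The prediction $1_{\{X_{-1}>1/2\}}$ shows that
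$$\mathcal V^*\le-\tfrac a2(1-1/b)\le-a/4.$$
Flipping $\omega_0$ reverses the sign of $X_0-\frac12$ and changes any $L$-Lipschitz prediction by at most $2aL\sqrt b$. Averaging over the flip gives $\mathcal V_2(L)\ge-a^2L\sqrt b\ge-a/8$. The excess loss is therefore at least $a/8$. ∎

Thus, when $h=0$ and $p\le2$, every positive constant is sufficient for every loss. Our last theorem describes what a small constant retains when the entropy is positive, or even infinite.

**Theorem 5.** *Let $1\le p\le2$.*

*(a) For every loss and process as in Section 2, and every $L>0$, we have $\mathcal V_p(L)\le\mathcal V_\Pi$.*

*(b) Suppose that either*

* *$X_0$ takes finitely many values, or*
* *$X_t=\varphi(S^t\omega)$, where $\varphi$ is Hölder, $S$ is a $C^2$ diffeomorphism of a compact Riemannian manifold, and $\omega$ has an ergodic invariant law.*

*Then $\lim_{L\downarrow0}\mathcal V_p(L)=\mathcal V_\Pi$.*

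*Proof.* (a) Let $\xi$ be $\mathcal Y$-valued and $\Pi$-measurable, and take $\sigma>D/L$. Choose $\mathcal Y$-valued Borel functions $g_d$ with $g_d(W_{-d}^{-1})=\mathbb E[\xi\mid W_{-d}^{-1}]$. By Lemma 4 and martingale convergence, these converge to $\xi$ in $L^1$. Since $\xi$ is a function of $X$, conditioning on $X$ gives
$$\mathbb E|\bar g_d(X_{-d}^{-1})-\xi|\le\mathbb E|g_d(W_{-d}^{-1})-\xi|\to0.$$
By (2), $\mathcal V_p(L)\le\mathcal V_2(L)\le\mathbb E\,u(\xi,X_0)$.

(b) Let $v=\lim_{L\downarrow0}\mathcal V_p(L)$. By (a), it suffices to prove $v\ge\mathcal V_\Pi$. Choose $f_j\in\mathcal L_p(1/j,d_j)$ with $R(f_j)\le v+1/j$, and regard them as functions of the infinite past.

By weak compactness in $L^2$ and Mazur's lemma, there are convex combinations $g_j$ of $\{f_i:i\ge j\}$ that converge almost surely. Each $g_j$ is $(1/j)$-Lipschitz, and $R(g_j)\le v+1/j$ by convexity. Let $\xi=\lim g_j$ where the limit exists, and let $\xi$ be a fixed point of $\mathcal Y$ elsewhere. Then $\mathbb E\,u(\xi(X_{<0}),X_0)\le v$, and
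$$\xi(z)=\xi(z')\quad\text{whenever }\|z-z'\|_p<\infty.\tag{6}$$
It remains to show that $\xi(X_{<0})$ is $\Pi$-measurable.

In the finite-valued case, (6) shows that it is tail measurable, and (P1) applies.

In the smooth case, two points on the same global unstable manifold have backward orbits that approach each other exponentially fast. Their observed pasts are at finite $\ell_p$ distance, so $\xi(X_{<0})$ is constant on unstable manifolds. By Ledrappier and Young [18, Theorem B], the measurable unions of unstable manifolds form the Pinsker $\sigma$-algebra of $S$. Every event determined by $\xi(X_{<0})$ therefore generates a zero-entropy process. Such events also lie in $\sigma(X)$, so they belong to $\Pi$. ∎

For the processes in (b), forecasting error zero is attainable at every positive constant if and only if $h=0$. Indeed, $\mathcal V_\Pi=0$ exactly when $X_0$ is $\Pi$-measurable.

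Some hypothesis is needed in (b), because the low digits of a real-valued process can carry an error correcting code for its future. The following example is in the spirit of [22].

**Proposition 1.** *There is a process in $[0,1]$, isomorphic to fair coin tossing, whose forecasting loss satisfies $\mathcal V_p(L)=0<\mathcal V_\Pi$ for all $p<\infty$ and $L>0$.*

*Proof.* Fix a power series $g=\sum_ig_i\zeta^i$ over $\mathbb F_2$ that is not rational. For any series $v$ with $v_0=1$, the series $v$ and $gv$ are not both polynomials. By compactness, for each $k\ge1$ there is $b_k$ such that every such $v$ has at least $k^k$ indices $r<b_k$ with $(v_r,(gv)_r)\ne(0,0)$.

For i.i.d. fair bits $\omega_t$, put $c_t^0=\omega_t$ and
$$c_t^k=\omega_{t+b_k+k}+2\Bigl(\sum_{0\le i<b_k}g_i\,\omega_{t+b_k+k-i}\bmod2\Bigr)\quad(k\ge1),\qquad X_t=\sum_{k\ge0}5^{-k-1}c_t^k.$$
The digits lie in $\{0,1,2,3\}$, so a disagreement in digit $k$ forces a difference of at least $5^{-k-1}/4$. In particular $X$ determines $\omega$. Hence $\Pi$ is trivial and $\mathcal V_\Pi>0$.

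We claim that any two sequences $\omega\ne\omega'$ produce pasts at infinite distance. If they differ at infinitely many negative times, this follows from digit $0$. Otherwise let $s$ be their first disagreement, and put $v_r=\omega_{s+r}+\omega'_{s+r}\bmod2$. For $0\le r<b_k$, digit $k$ differs at time $s+r-b_k-k$ whenever $(v_r,(gv)_r)\ne(0,0)$. These times are negative once $k\ge s$, so
$$\|X_{<0}-X'_{<0}\|_p^p\ge k^k\bigl(5^{-k-1}/4\bigr)^p\to\infty.$$

Fix $\varepsilon>0$. The pairs $(\omega,\omega')$ with $|X_0-X_0'|\ge\varepsilon$ form a compact set. By the claim, there is a single $d$ for which their windows of length $d$ are all more than $1/L$ apart. Apply Lemma 2(a) with $e=\varepsilon$ on the range of $(X_{-d}^{-1},X_0)$ and $e=1$ elsewhere. It gives $\mathcal V_p(L,d)\le\varepsilon$. ∎

## 5 Conclusions

A longer window can replace a growing Lipschitz constant, at a worst-case price set by the entropy of the process. For $L\le1$, and until it reaches constant order, this price is of order $h/L^p$ for forecasting with $p\le2$, and $\sqrt h/L$ for general losses with $p=2$. For $p>2$ entropy gives no guarantee. For $p\le2$, the Pinsker factor remains learnable under any amount of regularization.

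These results concern limiting losses, and the numerical constants have not been optimized. It remains to determine the sample size and network size needed to approach these limits. Another open question is which real-valued processes, beyond the symbolic and smooth ones, satisfy the equality in Theorem 5(b).
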